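\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newcommand{\eqn}[1]{(\ref{#1})}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Products of Free Positive Random Variables\\ without a Logarithm in Their $C^*$-Algebra}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A product of free, bounded, positive and invertible random variables is shown to have a logarithm, or a root of some order $m\ge2$, in the $C^*$-algebra generated by the factors if and only if its spectrum contains no negative number.
This condition is equivalent to an explicit inequality for the $S$-transforms of the factors.
For identically distributed factors in the central limit scaling, with centered logarithms of accumulated variance $\xi^2$, the threshold is $\xi=2$.
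Below it, Ho's function $\exp(\xi^2s/2)\,{_1F_1}(1-s;2;-\xi^2s)$ is the limiting moment-generating function of a logarithm of the product itself.
Above it, all sufficiently long products have no logarithm and no root in that algebra.
\end{abstract}

\section{Introduction}

Free random variables describe large independent random matrices in generic position \cite{nica06}.
A cascade of such matrices is described by a product of free random variables.

For commuting positive random variables, the logarithm turns a product into a sum, and the central limit is log-normal.
The central limit of the free multiplicative convolution $\boxtimes$ is a different distribution \cite{bercovici92,biane97}, whose logarithm was identified by K.-P. Ho \cite{ho11}; see also \cite{auer24}.
Let $X_1,X_2,\dots$ be free, positive and identically distributed, with $\log X_i$ bounded, of zero mean and variance $\xi^2$.
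Let $\mu_n$ be the $n$-fold $\boxtimes$-power of the distribution of $X_1^{1/\sqrt n}$.
Ho showed that the moments of $\mu_n$ converge to those of $\exp(\xi G+\frac12\xi^2F)$, where $G$ is a standard semicircular variable, $F$ is uniform on $[-1,1]$, and the two are free.
The exponent has the moment-generating function
\begin{equation}
M(s)=\exp(\xi^2s/2)\,{_1F_1}(1-s;2;-\xi^2s).
\label{eq:mgf}
\end{equation}

The measure $\mu_n$ is the distribution of a positive operator, obtained by multiplying symmetrically from both sides.
The cascade itself is the ordered product
\begin{equation}
Y_n=X_1^{1/\sqrt n}X_2^{1/\sqrt n}\cdots X_n^{1/\sqrt n}.
\label{eq:yn}
\end{equation}
It has the same moments as $\mu_n$, but it is not self-adjoint.
We ask how far Ho's theorem can be improved to a statement about a logarithm of $Y_n$ itself.
A product of two positive invertible operators is similar to a positive operator, so the question begins with three factors.

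Here, the existence of a logarithm in the $C^*$-algebra of the factors is decided for every finite product of free, bounded, positive and invertible variables.
For \eqn{eq:yn} with large $n$, the improvement holds when $\xi<2$.
When $\xi>2$, that algebra does not even contain a square root of $Y_n$.

The value $\xi^2=4$ is familiar from the Brownian limits of such products.
At that time the spectrum of the free unitary Brownian motion fills the circle \cite{biane97}, and the eigenvalues of non-normal matrix diffusions close around the origin \cite{gudowska03,driver22,hall23}.
The closest results are those of Hall and C.-W. Ho \cite{hall25}, who determine the spectra of these Brownian motions, and of Driver et al.\ \cite{driver25}, who find the Brown measure of finite products with $R$-diagonal steps.
However, a spectrum that surrounds the origin does not exclude a logarithm.
For example, the spectrum of $\exp(2iG)$ is the whole unit circle.
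The main task below is to exclude all roots, including those that are not functions of the product.

Invertible operators without square roots go back to Halmos, Lumer and Sch\"affer \cite{halmos53}, whose examples have an open set of eigenvalues for the adjoint.
This cannot occur in the presence of a faithful trace.
Unitaries without a self-adjoint logarithm in reduced free products appear in \cite[Lemma 11.4]{elliott26}, where the unitary generates its own relative commutant.
That argument relies on normality, which is not available for our products.

Several tools are borrowed.
The expansion of a resolvent by ascents and descents is due to Mielnik and Pleba\'nski \cite{mielnik70} and was developed by Lakos \cite{lakos17}.
Centering its letters follows Haagerup \cite{haagerup97}, and deducing invertibility from square summability follows Lehner \cite{lehner01}.
The states of Sect.~\ref{sec:states} are analogous to the free group representations of Kuhn and Steger \cite{kuhn04}.
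The new steps are to show that these states are multiplicative on any root of the product, and that they close up into a loop around the origin.

All statements of non-existence concern the norm-closed algebra.
We do not decide whether a root exists in the larger von Neumann algebra.
Ho's theorem, as a statement about $\mu_n$, is valid for every $\xi$.

Sect.~\ref{sec:main} states the results.
Sects.~\ref{sec:res} to \ref{sec:cross} prove the theorem.
Sect.~\ref{sec:num} proves the corollaries and lists numerical thresholds, and Sect.~\ref{sec:con} concludes.

\section{Main Results}
\label{sec:main}

Let $\cA$ be a unital $C^*$-algebra with a faithful tracial state $\varphi$, generated by free unital $C^*$-subalgebras $\cA_1,\dots,\cA_n$, where $n\ge2$.
Let $X_i\in\cA_i$ be positive, invertible and not a scalar.
The algebra $\cA_i$ may be larger than the one generated by $X_i$.
Put
\[
Y=X_1X_2\cdots X_n,
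\]
and let $\mu$ be the free multiplicative convolution of the distributions of the $X_i$.

The $S$-transform of $X_i$ is $S_i(w)=(1+w)\chi_i(w)/w$ for $-1<w<0$, where $\chi_i$ is the inverse of $\zeta\mapsto\varphi(\zeta X_i(1-\zeta X_i)^{-1})$ on $(-\infty,0)$.
For $0<u<1$, define
\begin{equation}
\ell_i(u)=-\frac{S_i'(u-1)}{S_i(u-1)},\qquad
\Theta(u)=\frac{1}{2\log\frac{u}{1-u}}\sum_{i=1}^n\log\frac{1+u\,\ell_i(u)}{1+(1-u)\,\ell_i(u)}.
\label{eq:theta}
\end{equation}
At $u=1/2$, the function $\Theta$ is given its limiting value $\sum_i\ell_i/(4+2\ell_i)$.

\begin{theorem}
\label{the1}
The following are equivalent:
\begin{enumerate}[(a)]
\item $Y=\exp(H)$ for some $H\in\cA$;
\item $Y=A^m$ for some $A\in\cA$ and some integer $m\ge2$;
\item the spectrum of $Y$ contains no negative number;
\item $\Theta(u)<1$ for all $0<u<1$.
\end{enumerate}
When they hold, the principal logarithm satisfies
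\begin{equation}
\varphi\left(e^{s\log Y}\right)=\int x^s\,d\mu(x),\qquad s\in\CC.
\label{eq:frac}
\end{equation}
\end{theorem}

The first corollary gives the range in which Ho's theorem extends to the ordered product.

\begin{corollary}
\label{cor1}
Let $X_1,X_2,\dots$ be free, positive and identically distributed, with $\log X_i$ bounded, of zero mean and variance $\xi^2>0$.
Let $\cA$ be the $C^*$-algebra generated by the whole sequence, and let $Y_n$ be given by \eqn{eq:yn}.
\begin{enumerate}[(a)]
\item If $\xi<2$, the principal logarithm of $Y_n$ exists for all large $n$, and $\varphi(e^{s\log Y_n})\to M(s)$ for every $s\in\CC$.
\item If $\xi>2$, then for all large $n$ the product $Y_n$ has no logarithm and no root of any order $m\ge2$ in $\cA$.
\end{enumerate}
\end{corollary}

No general claim is made at $\xi=2$.
The second corollary gives exact thresholds for finite $n$.

\begin{corollary}
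\label{cor2}
In the setting of Theorem \ref{the1}:
\begin{enumerate}[(a)]
\item If each $X_i$ has Ho's limit distribution with parameter $\xi^2/n$, then $Y$ has a logarithm in $\cA$ if and only if $(n-2)\xi^2<4n$.
\item If each $X_i$ takes the values $e^{\pm a}$ with probability $1/2$, then $Y$ has a logarithm in $\cA$ if and only if $(n-2)\cosh a<n$.
\end{enumerate}
\end{corollary}

In Corollary \ref{cor2}(a), the measure $\mu$ is Ho's limit with parameter $\xi^2$ for every $n$.
The moments of $Y$ therefore do not determine whether it has a logarithm.

In Theorem \ref{the1}, (c) implies (a) by holomorphic functional calculus, and (a) implies (b).
The next section shows that (d) implies (c).
The two sections after it show that (b) implies (d).

\section{Resolvent of the Product}
\label{sec:res}

Write $\langle x,y\rangle=\varphi(y^*x)$ and $\|x\|_2=\langle x,x\rangle^{1/2}$.
A \emph{reduced product} is a product of centered elements of the algebras $\cA_i$, called its letters, in which neighboring letters have different indices.
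By freeness, two reduced products are orthogonal unless they have the same sequence of indices.
In that case their inner product is the product of the inner products of their letters.

Let $\Omega=\CC\setminus[0,\infty)$.
For $z\in\Omega$, put
\[
p=\int\frac{z}{z-x}\,d\mu(x),\qquad q=1-p.
\]
The number $p$ is non-real when $z$ is non-real, and it runs once through $(0,1)$ as $z$ runs through the negative axis.
In particular, $pq\ne0$.

The subordination theorem \cite{biane98,belinschi07} gives holomorphic maps $z_i:\Omega\to\Omega$, commuting with complex conjugation, such that
\begin{equation}
\varphi\left(z_i(z_i-X_i)^{-1}\right)=p,\qquad z_1\cdots z_n=z\,(-p/q)^{n-1}.
\label{eq:sub}
\end{equation}
It is usually stated for two factors in the variable $1/z$, and \eqn{eq:sub} follows by induction.
The first identity determines $z_i$ on the negative axis, so $z_i$ does not depend on the order of the factors.

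Define
\[
L_i=-\frac{qz_i}{p},\qquad
Z_i=\frac1q\left(1-\frac{z_i}{p}(z_i-X_i)^{-1}\right),\qquad
\sigma_i=\|Z_i\|_2 .
\]
Then $Z_i$ is a nonzero centered function of $X_i$, it is holomorphic in $z$, and $Z_i(\bar z)=Z_i(z)^*$.
Direct substitution gives
\begin{gather}
X_i(1-qZ_i)=L_i(1+pZ_i),\qquad z=-\frac pq\,L_1\cdots L_n,
\label{eq:mob}\\
X_i-L_i=(pL_i+qX_i)Z_i=q(X_i-z_i)Z_i .
\label{eq:lin}
\end{gather}
Since $L_i=\varphi(X_i(z_i-X_i)^{-1})/\varphi((z_i-X_i)^{-1})$, we also have, with convergence in norm,
\begin{equation}
\begin{array}{llll}
z_i\to0: & p\to0, & L_i\to1/\varphi(X_i^{-1}), & Z_i\to1-X_i^{-1}/\varphi(X_i^{-1}),\\[2pt]
z_i\to\infty: & q\to0, & L_i\to\varphi(X_i), & Z_i\to X_i/\varphi(X_i)-1.
\end{array}
\label{eq:ends}
\end{equation}

A \emph{word} is a sequence $\alpha=(i_1,\dots,i_k)$ of length $|\alpha|=k\ge1$ in which neighbors are different.
Put $c_{ij}=p$ for $i<j$, $c_{ij}=-q$ for $i>j$, and $c_{ii}=0$.
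Let
\[
Z_\alpha=Z_{i_1}c_{i_1i_2}Z_{i_2}\cdots c_{i_{k-1}i_k}Z_{i_k},\qquad
B_k=\sum_{|\alpha|=k}Z_\alpha,\qquad K_{ij}=|c_{ij}|^2\sigma_j^2 .
\]
The $n\times n$ matrix $K$ is nonnegative and irreducible.
Its spectral radius $\rho=\rho(z)$ is continuous on $\Omega$, and $\rho(\bar z)=\rho(z)$.
By orthogonality,
\begin{equation}
\|B_k\|_2^2=\sum_{i,j}\sigma_i^2\,(K^{k-1})_{ij},\qquad \rho=\lim_{k\to\infty}\|B_k\|_2^{2/k}.
\label{eq:growth}
\end{equation}

\begin{lemma}
\label{lem:res}
If $\rho(z)<1$, then $B=\sum_kB_k$ converges in norm, $z-Y$ is invertible, and
\begin{equation}
z(z-Y)^{-1}=p\,(1-qB).
\label{eq:res}
\end{equation}
\end{lemma}

\begin{proof}
The Haagerup inequality for reduced free products \cite[Sect.~3]{dykema97} states that every linear combination $x$ of the $Z_\alpha$ with $|\alpha|=k$ satisfies
\[
\|x\|\le(2k+1)\,\max_i\frac{\|Z_i\|}{\sigma_i}\;\|x\|_2 .
\]
By \eqn{eq:growth}, $B$ converges in norm.
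So does its part $B^{(i)}$ over the words that begin with $i$.

We have $B^{(i)}=Z_iH_i$ with $H_i=1+\sum_jc_{ij}B^{(j)}$.
For $0\le i\le n$, put
\[
V_i=1+p\sum_{j>i}B^{(j)}-q\sum_{j\le i}B^{(j)} .
\]
Then $V_i=(1-qZ_i)H_i$ and $V_{i-1}=(1+pZ_i)H_i$, so that $X_iV_i=L_iV_{i-1}$ by \eqn{eq:mob}.
Iteration gives $Y(1-qB)=-(qz/p)(1+pB)$, or $(z-Y)(1-qB)=z/p$.
In a $C^*$-algebra with a faithful trace, a right inverse is an inverse.
\end{proof}

\begin{lemma}
\label{lem:rho}
Let $w_+,w_->0$, and let $K$ have zero diagonal, entries $w_+\sigma_j^2$ for $i<j$, and entries $w_-\sigma_j^2$ for $i>j$.
Let $\mathbf E$ denote the average over $x$ with $\log x$ uniform between $\log w_-$ and $\log w_+$.
The spectral radius of $K$ is less than, equal to, or greater than $1$ according as the same is true of
\begin{equation}
\sum_{i=1}^n\mathbf E\,\frac{x\sigma_i^2}{1+x\sigma_i^2}.
\label{eq:sum}
\end{equation}
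\end{lemma}

\begin{proof}
Choose positive numbers $g_0,\dots,g_n$ and $h_1,\dots,h_n$ with
\[
g_{i-1}=(1+w_+\sigma_i^2)h_i,\qquad g_i=(1+w_-\sigma_i^2)h_i .
\]
Subtracting consecutive rows shows that $\delta=h_i-(Kh)_i$ does not depend on $i$.
Pairing with the positive left Perron vector, we see that one minus the spectral radius has the sign of $\delta$.

With $\tau=\sum_j\sigma_j^2h_j$, the first and last rows give $g_0=\delta+w_+\tau$ and $g_n=\delta+w_-\tau$.
If $w_+\ne w_-$, the sum \eqn{eq:sum} is $\log(g_0/g_n)/\log(w_+/w_-)$.
If $w_+=w_-$, all $g_i$ are equal and the sum is $w_+\tau/g_0$.
In both cases it equals $\mathbf E[x\tau/(\delta+x\tau)]$, with a positive denominator.
Hence one minus the sum also has the sign of $\delta$.
\end{proof}

For $z<0$, put $u=p$.
Then $1/z_i=\chi_i(u-1)$, and so $L_i=1/S_i(u-1)$.
Differentiating the first identity in \eqn{eq:sub} gives
\[
0<\frac{dp}{d\log(-z_i)}=p-p^2(1+q^2\sigma_i^2)=pq\,(1-pq\sigma_i^2).
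\]
It follows that
\begin{equation}
\ell_i=\frac{d\log L_i}{du}=\frac{\sigma_i^2}{1-pq\sigma_i^2}>0,\qquad
\frac{1+p\ell_i}{1+q\ell_i}=\frac{1+p^2\sigma_i^2}{1+q^2\sigma_i^2}.
\label{eq:ell}
\end{equation}
Thus $\Theta(u)$ is the sum \eqn{eq:sum} with $w_+=p^2$ and $w_-=q^2$, and $\Theta(u)<1$ if and only if $\rho(z)<1$.
By Lemma \ref{lem:res}, (d) implies (c).

Under (d), the trace of \eqn{eq:res} shows that $\varphi((z-Y)^{-1})=\int(z-x)^{-1}d\mu(x)$ for all $z<0$.
The formula
\[
e^{s\log Y}=\frac{\sin\pi s}{\pi}\int_0^\infty t^{s-1}\,Y(t+Y)^{-1}\,dt
\]
then proves \eqn{eq:frac} for $0<s<1$.
Both sides of \eqn{eq:frac} are entire in $s$, so it holds for all $s$.

\section{Roots on the Critical Set}
\label{sec:states}

Let $U=\{z\in\Omega:\rho(z)<1\}$, and let the \emph{critical set} $\Gamma$ be the boundary of $U$ in $\Omega$.
We have $\rho=1$ on $\Gamma$.
Both sets are symmetric under conjugation.
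By Lemma \ref{lem:rho}, they do not depend on the order of the factors.

This section shows that an $m$th root of $Y$ gives a continuous $m$th root of $z$ on $\Gamma$.
For $z\in\Gamma$, let $h$ be a positive vector with $Kh=h$, and let $e(\alpha)$ be the last index of a word $\alpha$.
If $x$ is a product of at most $r$ elements of the algebras $\cA_i$, put
\begin{equation}
\omega_z(x)=\frac{1}{\sum_i\sigma_i^2h_i}\sum_{|\alpha|=r+1}\ \sum_{|\alpha'|\le2r+1}h_{e(\alpha)}\,\langle xZ_\alpha,Z_{\alpha'}\rangle .
\label{eq:state}
\end{equation}

\begin{lemma}
\label{lem:state}
Formula \eqn{eq:state} defines a state on $\cA$, and $z\mapsto\omega_z(x)$ is continuous on $\Gamma$ for every $x\in\cA$.
If $A\in\cA$ and $A^m=Y$, then $\omega_z(A)^m=z$.
\end{lemma}

\begin{proof}
Evaluate $B$, $K$ and $\rho$ at points of $U$ that tend to $z$.
We first show that
\begin{equation}
\|B\|_2\to\infty,\qquad
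\frac{\langle xBy,B\rangle}{\|B\|_2^2}\to\omega_z(x)\,\omega_z'(y)\quad\text{for all }x,y\in\cA,
\label{eq:factor}
\end{equation}
where $\omega_z$ and $\omega_z'$ are states.

Let $x$ and $y$ be products of at most $r$ elements of the algebras $\cA_i$.
For $a\in\cA_i$ and a reduced product $b_1b$ with first letter $b_1$,
\begin{equation}
ab_1b=\begin{cases}
(ab_1-\varphi(ab_1))\,b+\varphi(ab_1)\,b & \text{if $b_1$ has index $i$},\\
(a-\varphi(a))\,b_1b+\varphi(a)\,b_1b & \text{otherwise}.
\end{cases}
\label{eq:rule}
\end{equation}
Hence, if $|\alpha|=r+1$ and $e(\alpha)=i$, then $xZ_\alpha$ is a linear combination of reduced products of length at most $2r+1$ that still end with $Z_i$.
In the same way, if $|\beta|=r+1$ and $\beta$ begins with $j$, then $Z_\beta y$ is a combination of reduced products that begin with $Z_j$.

Every word of length at least $2r+2$ is uniquely $\alpha\gamma\beta$ with $|\alpha|=|\beta|=r+1$ and $\gamma$ possibly empty.
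Write $Z_{\alpha\gamma\beta}=Z_\alpha N_{i\gamma j}Z_\beta$, where the middle factor includes the two coefficients at the junctions and equals $c_{ij}$ if $\gamma$ is empty.
No cancellation occurs at the junctions, so
\[
\langle xZ_{\alpha\gamma\beta}\,y,B\rangle=\langle xZ_\alpha,B\rangle\,\|N_{i\gamma j}\|_2^2\,\langle Z_\beta y,B\rangle .
\]
The sum of $\|N_{i\gamma j}\|_2^2$ over $\gamma$ is the $(i,j)$ entry of $(1-K)^{-1}J$, where $J_{ij}=|c_{ij}|^2$.
Let $P_i(x)$ be the sum of $\langle xZ_\alpha,B\rangle$ over the words $\alpha$ of length $r+1$ that end with $i$.
Let $Q_j(y)$ be the sum of $\langle Z_\beta y,B\rangle$ over the words $\beta$ of length $r+1$ that begin with $j$.
Then
\[
\langle xBy,B\rangle=\sum_{i,j}P_i(x)\left((1-K)^{-1}J\right)_{ij}Q_j(y)+\sum_{|\alpha|<2r+2}\langle xZ_\alpha y,B\rangle .
\]
Only a fixed finite set of terms of $B$ contributes to $P_i$, to $Q_j$ and to the last sum.
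These quantities therefore have finite limits at $z$.

By the Perron--Frobenius theorem, $1$ is an algebraically simple eigenvalue of $K(z)$.
Thus $(1-\rho)(1-K)^{-1}$ tends to its spectral projection, and $(1-\rho)((1-K)^{-1}J)_{ij}\to h_ih_j'$ for a positive vector $h'$.
We obtain
\[
(1-\rho)\langle xBy,B\rangle\to\sum_ih_iP_i(x)\cdot\sum_jh_j'Q_j(y).
\]
Both factors are positive for $x=y=1$, and $\sum_ih_iP_i(1)=\sum_i\sigma_i^2(K^rh)_i=\sum_i\sigma_i^2h_i$.
This proves \eqn{eq:factor} for our $x$ and $y$, with $\omega_z(x)$ given by \eqn{eq:state}.

The ratio in \eqn{eq:factor} is bilinear and bounded by $\|x\|\|y\|$.
The products considered span a norm-dense subspace, so the convergence extends to $\cA$.
Taking $y=1$ or $x=1$ shows that $\omega_z$ and $\omega_z'$ are limits of states.
The right side of \eqn{eq:state} is continuous in $z$, and continuity for all $x$ also follows by density.

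Now let $A^m=Y$.
Then $A$ commutes with $Y$, and with $B$ by \eqn{eq:res}.
Therefore
\[
0=\|AB-BA\|_2^2=\langle A^*AB,B\rangle+\langle BAA^*,B\rangle-2\re\langle A^*BA,B\rangle .
\]
Divide by $\|B\|_2^2$ and use \eqn{eq:factor}.
Since $\omega_z'(AA^*)\ge|\omega_z'(A)|^2$, we get
\[
0=\omega_z(A^*A)+\omega_z'(AA^*)-2\re\left(\overline{\omega_z(A)}\,\omega_z'(A)\right)\ge\omega_z(A^*A)-|\omega_z(A)|^2 .
\]
By the Cauchy--Schwarz inequality, $\omega_z(xA)=\omega_z(x)\omega_z(A)$ for all $x$.
Hence $\omega_z(A)^m=\omega_z(Y)$.
Finally, $(z-Y)B$ stays bounded by \eqn{eq:res}, with $z$ evaluated at the same points as $B$, while $\|B\|_2\to\infty$.
This gives $\omega_z(Y)=z$.
\end{proof}

\section{Crossing the Positive Axis}
\label{sec:cross}

Lemma \ref{lem:state} is not yet an obstruction, because $z$ has a continuous $m$th root on all of $\Omega$.
We show that $\Gamma$ reaches the positive axis when (d) fails, and that the states on the two sides of that axis have the same limit.

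\begin{lemma}
\label{lem:top}
If $\Theta(u)\ge1$ for some $u$, then $\Gamma$ has a connected component $C$, symmetric under conjugation, whose closure meets $(0,\infty)$.
\end{lemma}

\begin{proof}
The function $w\mapsto\varphi(w(w-X_i)^{-1})$ is univalent near $0$ and near $\infty$.
Its local inverse expresses $z_i$ through $p$ for small and for large negative $z$.
By the identity theorem, it does so for all small and all large $z\in\Omega$.
Thus $z_i$ tends to $0$ or $\infty$ together with $z$, and $K$ then tends to a strictly triangular matrix by \eqn{eq:ends}.
The set $\{\rho\ge1\}$ is therefore bounded and stays away from $0$.

By hypothesis, this set meets the negative axis.
Let $z_0$ be its leftmost point there.
Then $(-\infty,z_0)\subset U$ and $z_0\in\Gamma$.
The component $C$ of $\Gamma$ through $z_0$ is symmetric under conjugation.

Suppose that the closure of $C$ misses $(0,\infty)$, so that $C$ is compact.
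A compact component of a locally compact Hausdorff space lies in a compact open subset.
Let $C'\supset C$ be such a subset of $\Gamma$.
Cover $C'$ by the interiors of finitely many closed discs that lie in $\Omega$ and miss $\Gamma\setminus C'$.
Let $D$ be the component of their union that contains $C$, and let $V$ be the unbounded component of $\CC\setminus D$.

We have $[0,\infty)\subset V$, so $\CC\setminus V$ is a compact subset of $\Omega$ containing $z_0$.
Its boundary $\partial V$ is connected, misses $\Gamma$, and meets $(-\infty,z_0)$.
Hence $\partial V\subset U$.
By compactness and \eqn{eq:growth}, $\|B_k\|_2^2=O(\kappa^k)$ uniformly on $\partial V$ for some $\kappa<1$.
Since $B_k$ is holomorphic in $z$, the maximum principle gives the same bound at $z_0$.
This contradicts $\rho(z_0)=1$.
\end{proof}

\begin{lemma}
\label{lem:real}
Let $n\ge3$, and let $z$ run through a sequence in $\Gamma$ that tends to $x_0\in(0,\infty)$.
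There are a subsequence and a cyclic permutation of the factors such that the states of the permuted product satisfy $\omega_z(x)-\omega_{\bar z}(x)\to0$ for all $x\in\cA$.
\end{lemma}

\begin{proof}
Pass to a subsequence along which $p$ and all $z_i$ converge on the Riemann sphere.
Call an index $i$ \emph{regular} if the limit of $z_i$ is neither $0$ nor $\infty$.
The other indices are described by \eqn{eq:ends}.

\emph{Step 1: rescaling.}
We choose an index $k$ and scalars $s_i$ in three cases.
\begin{enumerate}[(i)]
\item The limit of $p$ is neither $0$ nor $1$; it may be $\infty$.
All indices are regular, and $q/p=1/p-1$ has a finite nonzero limit.
Take $k=1$ and $s_i=q$ for all $i$.
\item $p\to0$.
For a regular index, $|L_i|$ is of exact order $1/|p|$.
For the others, $L_i$ has a finite nonzero limit.
By the second identity in \eqn{eq:mob}, exactly one index is regular.
Permute cyclically so that it is $k=n$, and take $s_n=p$ and $s_i=1$ for $i<n$.
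\item $q\to0$.
Now $|L_i|$ is of exact order $|q|$ for a regular index, and again exactly one index is regular.
Permute cyclically so that it is $k=1$, and take $s_1=q$ and $s_i=1$ for $i>1$.
\end{enumerate}
Put $T_i=s_iZ_i$, $d_{ij}=c_{ij}/s_j$ and $d_i=s_k/s_i$.
For $\alpha=(i_1,\dots,i_l)$,
\begin{equation}
s_kZ_\alpha=d_{i_1}T_{i_1}d_{i_1i_2}T_{i_2}\cdots d_{i_{l-1}i_l}T_{i_l},\qquad K_{ij}=|d_{ij}|^2\|T_j\|_2^2 .
\label{eq:scaled}
\end{equation}
In each case, all $d_i$ and $d_{ij}$ have finite limits.
The limits of $d_{ik}$ and $d_{ki}$ are nonzero for $i\ne k$.

If $i$ is not regular, $T_i$ tends in norm to a nonzero self-adjoint element by \eqn{eq:ends}.
If $i$ is regular, \eqn{eq:lin} gives
\begin{equation}
(X_i-z_i)T_i\to\begin{cases}X_i-\lim L_i&\text{in cases (i) and (iii)},\\ \lim z_i&\text{in case (ii)}.\end{cases}
\label{eq:limT}
\end{equation}
These limits are nonzero, so every $\|T_i\|_2$ is bounded away from zero.
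Since $K_{ik}K_{ki}\le\rho^2=1$, every $\|T_i\|_2$ is also bounded above.

\emph{Step 2: the limits of $d_i$, $d_{ij}$ and the regular $z_i$ are real.}
In cases (ii) and (iii), the $d_i$ and $d_{ij}$ tend to $0$ or $\pm1$.
The limit of $z_k$ is real, since otherwise the limit of $p$ would be non-real by \eqn{eq:sub}.

In case (i), the first identity in \eqn{eq:sub} gives
\[
\im\frac1p=\frac{\im z_i}{|z_i|^2}\,\varphi\left((1-T_i)^*X_i(1-T_i)\right).
\]
The last factor is bounded above and away from zero.
Hence the limits of $1/p,z_1,\dots,z_n$ are either all real, as required, or all non-real.
Suppose that they are non-real.
Then $p$, $q$, $L_i$ and $Z_i$ converge, the $Z_i$ in norm.
In the rest of this step these symbols denote the limits, which satisfy \eqn{eq:mob} with $z=x_0$ and have $\rho=1$.

Reversing a word exchanges the factors $|p|^2$ and $|q|^2$ in $\|Z_\alpha\|_2^2$.
By the arithmetic-geometric mean inequality, $\|B_l\|_2^2$ does not increase when both are replaced by $|pq|$.
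Lemma \ref{lem:rho} with $w_\pm=|pq|$ now gives
\[
\sum_it_i\le1,\qquad t_i=\frac{|pq|\sigma_i^2}{1+|pq|\sigma_i^2}>0 .
\]

Let $\theta$ be the argument of the non-real number $-p/q$.
By conjugation, we may assume $0<\theta<\pi$.
Multiplying the first identity in \eqn{eq:mob} on the left by $(1-qZ_i)^*$ and taking the trace shows that $L_i(1-p\bar q\sigma_i^2)>0$.
Thus $L_i$ has argument $-f(t_i)$, where
\[
f(t)=\arg(1-t+te^{i\theta}),\qquad f'(t)=\frac{\sin\theta}{1-2t(1-t)(1-\cos\theta)} .
\]
The derivative is positive, symmetric about $1/2$, and strictly increasing on $[0,1/2]$.
It follows that $f(t)+f(t')\le f(t+t')$ for positive $t,t'$ with $t+t'\le1$, strictly if $t+t'<1$.
Because $n\ge3$, we obtain $0<\sum_if(t_i)<f(1)=\theta$.
By \eqn{eq:mob}, $x_0$ has argument $\theta-\sum_if(t_i)\in(0,\pi)$, which is impossible.

\emph{Step 3: $T_i-T_i^*\to0$ weakly in $L^2$.}
Only regular indices need attention.
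The sequence $T_i$ is bounded in $L^2$, and any weak limit point $T$ is a centered square-integrable function of $X_i$.
By Step 2, the right side of \eqn{eq:limT} is self-adjoint, so $(X_i-\lim z_i)\im T=0$.
The function $\im T$ is therefore supported at one point and has mean zero.
Hence it vanishes.

\emph{Step 4: comparison of the states.}
Along a further subsequence, $K$ converges.
Its limit is irreducible, because row $k$ and column $k$ are positive off the diagonal.
Thus $h$, normalized by $\sum_ih_i=1$, tends to a positive vector.

Multiply the numerator and denominator of \eqn{eq:state} by $|s_k|^2$.
The denominator is the same at $z$ and $\bar z$, and it is at least $\|T_k\|_2^2h_k$, which is bounded away from zero.
By \eqn{eq:rule} and \eqn{eq:scaled}, the numerator is a fixed polynomial in the bounded quantities
\[
h_i,\quad d_i,\quad \bar d_i,\quad d_{ij},\quad \bar d_{ij},\quad
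\varphi(aT_i),\quad\varphi(T_i^*a),\quad\varphi(T_i^*aT_i),
\]
where $a$ runs through a finite subset of $\cA_i$ determined by $x$.
Indeed, each letter produced by \eqn{eq:rule} is a linear combination of elements $a$ and $aT_i$, and it is paired with a single $T_i$.

Passing from $z$ to $\bar z$ fixes $h$, conjugates the $d_i$ and $d_{ij}$, and replaces $T_i$ by $T_i^*$.
The quantity $\varphi(T_i^*aT_i)$ is unchanged, because $T_i$ is normal and $\varphi$ is a trace.
The other quantities change by amounts that tend to zero, by Steps 2 and 3.
This proves the lemma for products $x$, and hence for all $x\in\cA$ by density.
\end{proof}

We can now finish the proof of Theorem \ref{the1}.
With $\log x$ uniform between $\log(1-u)$ and $\log u$, definition \eqn{eq:theta} reads $\Theta(u)=\frac12\sum_i\mathbf E[x\ell_i/(1+x\ell_i)]$.
The logarithmic mean $\mathbf Ex$ is at most the arithmetic mean $1/2$.
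Jensen's inequality gives
\begin{equation}
\Theta(u)\le\sum_{i=1}^n\frac{\ell_i(u)}{4+2\ell_i(u)},\qquad\text{with equality at }u=\tfrac12 .
\label{eq:jensen}
\end{equation}

Suppose that $A^m=Y$ with $A\in\cA$ and $m\ge2$, and that (d) fails.
Then $n\ge3$ by \eqn{eq:jensen}.
Take $C$ from Lemma \ref{lem:top}, and a sequence of points $z\in C$ in the upper half-plane that tends to some $x_0>0$.
A cyclic permutation of the factors leaves $C$ unchanged and replaces $Y$ by a similar element of $\cA$, which again has an $m$th root.
We may therefore assume that the conclusion of Lemma \ref{lem:real} holds for $Y$.

Define $z^{1/m}$ on $\Omega$ with $0<\arg z<2\pi$.
By Lemma \ref{lem:state}, $\omega_z(A)/z^{1/m}$ is continuous on the connected set $C$, and its values are $m$th roots of unity.
It is thus a constant $\varepsilon$.
Along our sequence,
\[
\omega_z(A)\to\varepsilon\,x_0^{1/m},\qquad\omega_{\bar z}(A)\to\varepsilon\,e^{2\pi i/m}x_0^{1/m},
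\]
where $x_0^{1/m}$ is the positive root.
These limits differ, contrary to Lemma \ref{lem:real}.
Hence (b) implies (d), and Theorem \ref{the1} is proved.

\section{Thresholds and Numerical Results}
\label{sec:num}

For identically distributed factors, write $\ell=\ell_i$.
By \eqn{eq:jensen}, a logarithm exists if $(n-2)\ell(u)<4$ for all $u$, and no root exists if $(n-2)\ell(1/2)\ge4$.

\begin{proof}[Proof of Corollary \ref{cor1}]
Include the variables $X_i$ with $i>n$ in $\cA_n$, and apply Theorem \ref{the1} to the factors $X_i^{1/\sqrt n}$.
Let $X$ be one of these factors.
For $z<0$, \eqn{eq:lin} reads $Z=(X-L)(pL+qX)^{-1}$ with $p,q,L>0$.
Since $Z$ is centered, $L$ lies in the convex hull of the spectrum of $X$.
Thus $L=1+O(n^{-1/2})$ and $Z=X-L+O(1/n)$ in norm, uniformly in $u$.
Subtracting the trace gives $Z=\log X+O(1/n)$.
By \eqn{eq:ell}, $n\ell(u)\to\xi^2$ uniformly on $(0,1)$.
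This proves (b) and the existence of the logarithm in (a).

By \eqn{eq:frac}, $\varphi(e^{s\log Y_n})=\int x^sd\mu_n(x)$.
Ho's theorem, applied to $X_i$ and to $X_i^{-1}$, shows that $\mu_n$ converges weakly and that each positive and negative integer moment stays bounded.
By uniform integrability, the integral tends to $M(s)$ for every $s\in\CC$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor2}]
In (a), the $S$-transform is $\exp(-\frac{\xi^2}{n}(w+\frac12))$ \cite{bercovici92,ho11}, so $\ell=\xi^2/n$ is constant.

In (b), take $a>0$ and write $L=e^\lambda$, so that $|\lambda|<a$.
The equation $\varphi(Z)=0$ becomes $2u-1=\sinh\lambda/(\cosh a-\cosh\lambda)$.
Therefore
\[
\ell=\frac{d\lambda}{du}=\frac{2(\cosh a-\cosh\lambda)^2}{\cosh a\cosh\lambda-1}.
\]
The maximum is $2(\cosh a-1)$, attained at $\lambda=0$, where $u=1/2$.

In both cases the criterion is exactly $(n-2)\ell(1/2)<4$.
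\end{proof}

For three two-valued factors, the threshold $\cosh a=3$ corresponds to the ratio $e^{2a}=17+12\sqrt2\approx33.97$.
Thus, if $P_1,P_2,P_3$ are free projections of trace $1/2$, then
\[
(1+33P_1)(1+33P_2)(1+33P_3)
\]
has no square root in the $C^*$-algebra that they generate, which is $C^*_r(\mathbb Z_2*\mathbb Z_2*\mathbb Z_2)$.
With $32$ in place of $33$, it has a logarithm.

Table \ref{tab} lists the smallest $\xi$ without a logarithm in Corollary \ref{cor2}, with $\xi=a\sqrt n$ for two-valued factors.
The decibel value is $10\xi/\log10$, as in \cite{ho11}.
The range of interest in that paper extends to between 10 and 20 dB, so it includes the limiting threshold of 8.69 dB.

\begin{table}[ht]
\centering
\begin{tabular}{l|ccccc}
$n$ & 3 & 4 & 6 & 10 & $\to\infty$\\ \hline
Factors with Ho's distribution & 15.04 & 12.28 & 10.64 & 9.71 & 8.69\\
Two-valued factors & 13.26 & 11.44 & 10.24 & 9.52 & 8.69
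\end{tabular}
\caption{Threshold value of $\xi$ in dB.}
\label{tab}
\end{table}

In general, it is not enough to test $u=1/2$.
For Marchenko--Pastur factors with $S(w)=1/(1+cw)$, where $0<c<1$,
\[
\Theta(u)=\frac{n\log(1+c(2u-1))}{2\log\frac{u}{1-u}} .
\]
For $n=3$ and $c=0.96$, we have $\Theta(1/2)=0.72$ but $\Theta(0.05)\approx1.016$.
This product also has no root in $\cA$.

\section{Conclusion}
\label{sec:con}

A product of free, bounded, positive and invertible random variables has a logarithm in the $C^*$-algebra of its factors only when the principal logarithm exists, and the $S$-transforms decide when this happens.
In that algebra, Ho's central limit extends to the logarithm of the ordered product for $\xi<2$ and cannot be extended to any $\xi>2$.
Whether the obstruction persists in the von Neumann algebra is left open.

\begin{thebibliography}{99}

\bibitem{auer24} M. Auer and M. Voit, An explicit formula for free multiplicative Brownian motions via spherical functions, preprint (2024).

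\bibitem{belinschi07} S. T. Belinschi and H. Bercovici, A new approach to subordination results in free probability, \emph{J. Anal. Math.} 101 (2007), 357--365.

\bibitem{bercovici92} H. Bercovici and D. Voiculescu, L\'evy--Hin\v{c}in type theorems for multiplicative and additive free convolution, \emph{Pacific J. Math.} 153 (1992), 217--248.

\bibitem{biane97} P. Biane, Segal--Bargmann transform, functional calculus on matrix spaces and the theory of semi-circular and circular systems, \emph{J. Funct. Anal.} 144 (1997), 232--286.

\bibitem{biane98} P. Biane, Processes with free increments, \emph{Math. Z.} 227 (1998), 143--174.

\bibitem{driver25} B. K. Driver, B. C. Hall, C.-W. Ho, T. Kemp, Y. Nemish, E. A. Nikitopoulos and F. Parraud, Matrix random walks and the lima bean law, arXiv:2510.10712.

\bibitem{driver22} B. K. Driver, B. C. Hall and T. Kemp, The Brown measure of the free multiplicative Brownian motion, \emph{Probab. Theory Related Fields} 184 (2022), 209--273.

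\bibitem{dykema97} K. Dykema, U. Haagerup and M. R{\o}rdam, The stable rank of some free product $C^*$-algebras, \emph{Duke Math. J.} 90 (1997), 95--121.

\bibitem{elliott26} G. A. Elliott, C. G. Li and Z. Niu, Classification of reduced free products of nuclear $C^*$-algebras, arXiv:2610.36459.

\bibitem{gudowska03} E. Gudowska-Nowak, R. A. Janik, J. Jurkiewicz and M. A. Nowak, Infinite products of large random matrices and matrix-valued diffusion, \emph{Nuclear Phys. B} 670 (2003), 479--507.

\bibitem{haagerup97} U. Haagerup, On Voiculescu's $R$- and $S$-transforms for free non-commuting random variables, \emph{Fields Inst. Commun.} 12 (1997), 127--148.

\bibitem{hall23} B. C. Hall and C.-W. Ho, The Brown measure of a family of free multiplicative Brownian motions, \emph{Probab. Theory Related Fields} 186 (2023), 1081--1166.

\bibitem{hall25} B. C. Hall and C.-W. Ho, Spectral results for free random variables, arXiv:2510.03382.

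\bibitem{halmos53} P. R. Halmos, G. Lumer and J. J. Sch\"affer, Square roots of operators, \emph{Proc. Amer. Math. Soc.} 4 (1953), 142--149.

\bibitem{ho11} K.-P. Ho, Central limit for the product of free random variables, arXiv:1101.5220.

\bibitem{kuhn04} M. G. Kuhn and T. Steger, Free group representations from vector-valued multiplicative functions I, \emph{Israel J. Math.} 144 (2004), 317--341.

\bibitem{lakos17} G. Lakos, Convergence estimates for the Magnus expansion I. Banach algebras, arXiv:1709.01791.

\bibitem{lehner01} F. Lehner, On the computation of spectra in free probability, \emph{J. Funct. Anal.} 183 (2001), 451--471.

\bibitem{mielnik70} B. Mielnik and J. Pleba\'nski, Combinatorial approach to Baker--Campbell--Hausdorff exponents, \emph{Ann. Inst. H. Poincar\'e A} 12 (1970), 215--254.

\bibitem{nica06} A. Nica and R. Speicher, \emph{Lectures on the Combinatorics of Free Probability}, Cambridge University Press, 2006.

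\end{thebibliography}

\end{document}
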